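\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathcal G}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ep}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sign}{sign}

\title{The sharp range of the variational characterization\\ of MAP estimators for Besov priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a function on the $d$-dimensional torus from finitely many noisy values of a possibly non-linear map $\G$, under a $B^s_p$-Besov prior. For $p=1$, Agapiou, Burger, Dashti and Helin identified the strong and the weak maximum a posteriori (MAP) estimates with the minimizers of a Tikhonov functional. We find the exact range of $p$ in which this identification is valid.

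Let balls be measured in any space of smoothness $t<s-d/p$, put $\kappa=(s-t)/d-1/p$, and let $\G$ be locally $\alpha$-H\"older. If $p<2+\alpha(1+2\kappa)$, then MAP estimates exist and are precisely the minimizers. For Lipschitz maps this covers all $p\le3$, and every larger $p$ with $s-t>d(p-1)(p-2)/(2p)$. The threshold is sharp in each of these spaces. At the Lipschitz threshold, the identification holds for the usual norm of $B^t_q$ if and only if $q>1$, and an arbitrarily small change of norm can always destroy it. For the usual Besov norms we also determine all centres at which the Besov penalty is the Onsager--Machlup functional. The results extend to a class of log-concave coefficient laws, where the threshold depends on the flatness of the density at the origin and not on its tails.
\end{abstract}

\section{Introduction}

Let $X$ be a separable Banach space of functions or distributions on the torus $\T^d$. Suppose that an unknown $u\in X$ is observed through
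\[
y=\G(u)+\zeta,\qquad \zeta\sim N(0,\Sigma),
\]
where $\G:X\to\R^D$ is continuous and $\Sigma$ is positive definite. A prior $\lambda$ on $X$ gives rise to the posterior
\begin{equation}\label{e:post}
\mu^y(du)=\frac1Z\,e^{-\Phi(u)}\lambda(du),\qquad \Phi(u)=\frac12\big|\Sigma^{-1/2}(y-\G(u))\big|^2 .
\end{equation}
The $B^s_p$-Besov prior of \cite{LSS,DHS} has formal density $\exp(-\norm u_{B^s_p}^p)$. What is computed in practice as its MAP estimate is a minimizer of the Tikhonov functional
\begin{equation}\label{e:tik}
I(u)=\Phi(u)+\norm u_{B^s_p}^p .
\end{equation}
The intrinsic definition is different: a MAP estimate is a point at which small balls have asymptotically maximal posterior mass \cite{DLSV,HB}. The main theorem of Agapiou, Burger, Dashti and Helin \cite{ABDH} says that the two notions agree when $p=1$, $X=B^t_1$ and $\G$ is locally Lipschitz. This paper determines how far that theorem extends.

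\subsection{Earlier work on MAP estimators}

For Gaussian priors the identification goes back to Dashti, Law, Stuart and Voss \cite{DLSV}. It was completed in Hilbert spaces by Kretschmann \cite{Kre}, in sequence spaces by Klebanov and Wacker \cite{KW}, and in all separable Banach spaces, for continuous $\Phi$, by Lambley \cite{Lam}. Angular Gaussian priors are treated in \cite{LST}. Helin and Burger \cite{HB} characterized weak MAP estimates, relative to a space of smooth shifts, for linear problems and a class of log-concave priors that includes Besov examples with $p>1$.

Besides \cite{ABDH}, the closest work is that of Ayanbayev, Klebanov, Lie and Sullivan \cite[Theorem 4.10]{AKLS2} on product measures on weighted sequence spaces. They show that the formal density bounds the small ball ratios from above, with equality when the normalized coefficients of the centre are square summable. This determines the Onsager--Machlup functional of the Besov prior for $1\le p\le2$. For $p>2$ it covers only a proper subspace of $B^s_p$, and it does not address strong modes.

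Some obstructions are also known. Weak modes need not be strong \cite{LS,KLS}, and the variational description of strong modes fails for uniform priors \cite{CHKP}. There are specially constructed measures whose modes or Onsager--Machlup functionals depend on the shape of the balls \cite{LS,AKLS1}.

\subsection{Review of the main results}

We allow $X$ to be any space of smoothness $t<s-d/p$ in the sense of definition \ref{d:X}. This includes Besov, Sobolev and Lebesgue spaces and $C(\T^d)$, each with an arbitrary equivalent norm. Put
\begin{equation}\label{e:kappa}
\kappa=\frac{s-t}d-\frac1p>0,\qquad p_\alpha=2+\alpha(1+2\kappa),\quad 0<\alpha\le1 .
\end{equation}
Theorems \ref{t:main} and \ref{t:crit} give the following picture.
\begin{enumerate}
\item[a)] If $p<p_\alpha$ and $\G$ is locally $\alpha$-H\"older, then strong MAP estimates exist, and the strong MAP estimates, the weak MAP estimates and the minimizers of $I$ coincide.
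\item[b)] If $p>p_\alpha$, or $p=p_\alpha$ and $\alpha<1$, this conclusion fails in every such space $X$. For $p>p_1$ a single linear observation suffices.
\item[c)] If $p=p_1$, the conclusion holds for all locally Lipschitz maps on $B^t_q$ exactly when $q>1$. On every $X$ it fails after an arbitrarily small change of norm.
\end{enumerate}
The theorem of \cite{ABDH} is the case $p=1$, $\alpha=1$, $X=B^t_1$ of a). No threshold appears for $p\le2$, and we include this range only because the same proof covers it. Our subject is $p>2$.

Here is an informal explanation of the threshold. A ball of radius $\ep$ pins down the coefficients of index well below $N=\ep^{-1/\kappa}$ and leaves those well above $N$ free. Shifting a pinned coefficient by $h$ costs $|h|^p$, as the formal density predicts. Shifting a coefficient of index comparable to $N$ costs about $h^2$, which is much more when $p>2$. The identification survives when the minimizers of $I$ are regular enough for this extra cost to vanish as $\ep\to0$. Theorem \ref{t:seq} makes this exact for the usual Besov norms. For a general norm the coefficients do not decouple, and the main step, lemma \ref{l:key}, compares a shift with random signs to a contraction of the ball.

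\subsection{Notation}

We write $\norm\cdot$ for the norm of $X$ and $B_\ep(z)$ for the open ball. The dyadic blocks are $\Lambda_j=\{\ell:2^j\le\ell<2^{j+1}\}$, $j\ge0$. The sequence $\sigma=(\sigma_\ell)$ consists of independent symmetric random signs, independent of everything else. Positive constants $c,C$ may change from line to line.

\subsection{Organization of the paper}

Section \ref{s:modes} recalls the notions of mode. Section \ref{s:besov} introduces the priors and states the results on their small ball probabilities. The theorems on MAP estimates are in section \ref{s:main}, and section \ref{s:proofs} contains the proofs.

\section{Modes of measures on Banach spaces}\label{s:modes}

\begin{definition}
Let $\mu$ be a Borel probability measure on $X$ with full support. A point $z\in X$ is a \emph{strong mode} if
\[
\lim_{\ep\to0}\frac{\mu(B_\ep(z))}{\sup_{u\in X}\mu(B_\ep(u))}=1 .
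\]
For a subspace $E'\subset X$, it is an \emph{$E'$-weak mode} if
\[
\limsup_{\ep\to0}\frac{\mu(B_\ep(z+v))}{\mu(B_\ep(z))}\le1\qquad\text{for all }v\in E'.
\]
The $X$-weak modes are called \emph{global weak modes}. Modes of $\mu^y$ are called \emph{MAP estimates}.
\end{definition}

These notions come from \cite{DLSV}, \cite{HB} and \cite{AKLS1}, respectively. As in \cite{AKLS1} we use the upper limit, since the limit need not exist. A strong mode is $E'$-weak for every $E'$, and the weak condition becomes more restrictive as $E'$ grows.

\section{Besov priors with $p\ge1$}\label{s:besov}

\subsection{Definition and basic properties}

Let $(\psi_\ell)_{\ell\ge1}$ be a sufficiently regular orthonormal wavelet basis of $L^2(\T^d)$, indexed by increasing level, and let $E$ be its linear span. For $1\le q<\infty$, the \emph{usual norm} of $B^t_q=B^t_{q,q}$ is given by
\[
\norm u_{B^t_q}^q=\sum_\ell \ell^{q(t/d+1/2)-1}|\langle u,\psi_\ell\rangle|^q .
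\]
Fix $1\le p<\infty$, $s\in\R$ and $t<s-d/p$. We always use the normalized coordinates
\[
u=\sum_\ell u_\ell e_\ell,\qquad e_\ell=\ell^{-(s/d+1/2-1/p)}\psi_\ell,\qquad P_mu=\sum_{\ell\le m}u_\ell e_\ell,
\]
and identify $u$ with $(u_\ell)$. Then $B^s_p=\ell^p$ isometrically, and $\norm u_{B^t_q}^q=\sum_\ell\ell^{-\kappa q-1}|u_\ell|^q$.

\begin{definition}\label{d:X}
A Banach space $X$ has \emph{smoothness $t$} if $B^t_{\infty,1}\subset X\subset B^t_{1,\infty}$ continuously and $E$ is dense in $X$.
\end{definition}

From now on $X$ is such a space. All we use of the two embeddings is that elements of $X$ are determined by their coordinates, and that
\begin{align}
\sum_{\ell\in\Lambda_j}|u_\ell|&\le C\,2^{(1+\kappa)j}\norm u,\label{e:X1}\\
\Big\|\sum_{\ell\in\Lambda_j}u_\ell e_\ell\Big\|&\le C\,2^{-\kappa j}\max_{\ell\in\Lambda_j}|u_\ell| .\label{e:X2}
\end{align}

\begin{definition}\label{d:V}
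An even convex function $V:\R\to[0,\infty)$ with $V(0)=0$ has \emph{order $p$} if either $1\le p<2$ and $V(x)=|x|^p$, or $p\ge2$, $V\in C^2(\R)$ and, for some $\bar p\ge p$,
\[
c|x|^{p-2}\mathbf 1_{\{|x|\le1\}}\le V''(x)\le C\big(|x|^{p-2}+|x|^{\bar p-2}\big).
\]
Let $\xi,\xi_1,\xi_2,\dots$ be independent with density $\rho\propto e^{-V}$. The prior $\lambda$ is the law of $U=\sum_\ell\xi_\ell e_\ell$, and its \emph{penalty} is $I_0(u)=\sum_\ell V(u_\ell)$.
\end{definition}

The choice $V(x)=|x|^p$ gives the $B^s_p$-Besov prior, with $I_0=\norm\cdot_{B^s_p}^p$. Other examples are $x^2+x^4$, which has order $2$ and light tails, and $(1+|x|^p)^{1/p}-1$ for $p\ge2$, which has order $p$ and Laplace tails. In all cases $I_0$ is finite exactly on $B^s_p$.

\begin{lemma}\label{l:basic}
The series $U$ converges almost surely in $X$. The function $(\ep,z)\mapsto\lambda(B_\ep(z))$ is positive and continuous, and it is log-concave in $\ep$. Put $\varphi(\ep)=-\log\lambda(B_\ep(0))$ and $N=\ep^{-1/\kappa}$. There are $c_1,c_2>0$ such that, for all small $\ep$ and all $0\le\tau\le1/2$,
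\begin{equation}\label{e:phi}
\varphi(\ep)\le c_2N,\qquad c_1\tau N\le\varphi((1-\tau)\ep)-\varphi(\ep)\le c_2\tau N .
\end{equation}
\end{lemma}

For sequence norms the order of $\varphi$ is known from \cite{Aur}.

\subsection{Small ball probabilities}

Define
\[
r_\ep(z)=\frac{\lambda(B_\ep(z))}{\lambda(B_\ep(0))},\qquad
F=\Big\{z\in B^s_p:\ \lim_{\ep\to0}r_\ep(z)=e^{-I_0(z)}\Big\}.
\]
Thus $F$ is the largest set containing $0$ on which $I_0$ is an Onsager--Machlup functional of $\lambda$.

\begin{proposition}\label{p:ratio}
We have $r_\ep\le1$, and the following statements hold.
\begin{itemize}
\item[i)] For $z\in X$ and $v\in E$,
\[
\lim_{\ep\to0}\frac{r_\ep(z+v)}{r_\ep(z)}=\exp\Big(-\sum_\ell\big(V(z_\ell+v_\ell)-V(z_\ell)\big)\Big).
\]
\item[ii)] If $\ep_n\to0$ and $z^n\to z$ in $X$, then $\limsup_n r_{\ep_n}(z^n)\le e^{-I_0(z)}$.
\item[iii)] If $\ep_n\to0$ and $\inf_n r_{\ep_n}(z^n)>0$, then $(z^n)$ has a subsequence that converges in $X$.
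\item[iv)] $\ell^p\cap\ell^2\subset F$. In particular $F=B^s_p$ when $p\le2$.
\end{itemize}
\end{proposition}

For weighted sequence norms, part iv) and the fixed-centre case of ii) are in \cite{AKLS2}. The space $\ell^2=B^{s+d/2-d/p}_2$ is the space of admissible shifts of $\lambda$ \cite{She,AKLS2}. The next two theorems describe what happens outside it. The first holds for every norm.

\begin{theorem}\label{t:signs}
Let $p>2$, $1/p<\theta\le1/2$ and $h^\sigma=\sum_\ell\sigma_\ell\ell^{-\theta}e_\ell\in B^s_p$. Almost surely, $ah^\sigma\notin F$ for all $a\ne0$. If $\theta<1/2$, then almost surely $\liminf_{\ep\to0}r_\ep(ah^\sigma)=0$ for all $a\neq0$.
\end{theorem}

\begin{theorem}\label{t:seq}
Let $p>2$, $1\le q<\infty$, and let $X=B^t_q$ carry its usual norm. Then
\[
F=\Big\{z\in B^s_p:\ \lim_{j\to\infty}\sum_{\ell\in\Lambda_j}z_\ell^2=0\Big\}.
\]
\end{theorem}

For these norms, therefore, $F$ does not depend on $t$ or $q$, and it lies strictly between the space of admissible shifts and $B^s_p$.

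\section{Main results}\label{s:main}

Let $\mu^y$ be given by \eqref{e:post} with the prior of definition \ref{d:V}, and let $I=\Phi+I_0$. For the Besov prior this is the functional \eqref{e:tik}.

\subsection{Identification of MAP estimates}

\begin{proposition}\label{p:ident}
Let $\G$ be continuous. The set $\mathcal M$ of minimizers of $I$ is not empty, and it is the set of $E$-weak MAP estimates. The set of strong MAP estimates and the set of global weak MAP estimates are both equal to $\mathcal M\cap F$.
\end{proposition}

We say that \emph{the identification holds} if $\mathcal M$ is the set of strong MAP estimates. In that case $\mathcal M$ is also the set of $E'$-weak MAP estimates for every subspace $E\subset E'\subset X$, including the spaces used in \cite{ABDH}. We say that \emph{the identification fails completely} if $I$ has a unique minimizer but $\mu^y$ has neither a strong nor a global weak mode.

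\begin{theorem}\label{t:main}
Let $X$ have smoothness $t$, let $0<\alpha\le1$, and let $p_\alpha$ be given by \eqref{e:kappa}.
\begin{itemize}
\item[i)] If $p<p_\alpha$, the identification holds for every locally $\alpha$-H\"older map $\G:X\to\R^D$ and all $y$ and $\Sigma$.
\item[ii)] If $p>p_1$, there are a bounded linear functional $\G:X\to\R$ and $y\in\R$ for which, with $\Sigma=1$, the identification fails completely. For the Besov prior, one $\G$ does this for every $y\ne0$.
\item[iii)] If $\alpha<1$ and $p\ge p_\alpha$, there is an $\alpha$-H\"older map $\G:X\to\R$ for which, with $y=0$ and $\Sigma=1$, the identification fails completely.
\end{itemize}
\end{theorem}

The inequality $p<p_1$ is equivalent to $s-t>d(p-1)(p-2)/(2p)$. It is automatic for $p\le3$.

\subsection{The critical exponent}

Only the case $\alpha=1$, $p=p_1$ remains. Here the answer depends on the norm.

\begin{theorem}\label{t:crit}
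Let $p=p_1=3+2\kappa$.
\begin{itemize}
\item[i)] Let $X=B^t_q$ carry its usual norm. If $1<q<\infty$, the identification holds for every locally Lipschitz $\G$ and all $y$ and $\Sigma$. If $q=1$, it fails completely for some bounded linear functional $\G$ and some $y$, with $\Sigma=1$.
\item[ii)] Let $X$ be any space of smoothness $t$ and let $\gamma>0$. There is a norm with $\norm\cdot\le\norm\cdot'\le(1+\gamma)\norm\cdot$ in which the identification fails completely for some bounded linear functional $\G$ and some $y$, with $\Sigma=1$.
\end{itemize}
\end{theorem}

Consequently, on any $X$ of smoothness $t$, \emph{the identification holds for all locally $\alpha$-H\"older maps and all equivalent norms if and only if $p<p_\alpha$.}

\begin{example}
Take the $B^s_4$-Besov prior on $X=L^2(\T)$, with $s>1/4$. Then $\kappa=s-1/4$, and the identification holds for all locally Lipschitz $\G$ if and only if $s\ge3/4$. At $s=3/4$ there is a linear problem with exactly one strong MAP estimate in the $L^2$ norm and none in an equivalent norm.

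For $s=1/2$, let $\G(u)=\langle u,\sum_\ell\ell^{-3/4}\psi_\ell\rangle=\sum_\ell\ell^{-3/2}u_\ell$. If $y\ne0$, the minimizer of $I$ has coordinates $a\ell^{-1/2}$ with $a\ne0$. By theorem \ref{t:seq} and proposition \ref{p:ident}, this log-concave posterior has an $E$-weak mode but no strong mode.
\end{example}

\section{Proofs}\label{s:proofs}

\subsection{Proofs of results in section \ref{s:besov}}

We begin with some elementary facts. If $\sum_j2^{-\kappa j}b_j<\infty$, then by \eqref{e:X2}
\begin{equation}\label{e:box}
\Big\|\sum_\ell v_\ell e_\ell\Big\|\le C\sum_j2^{-\kappa j}b_j\qquad\text{whenever }|v_\ell|\le b_j\text{ on each }\Lambda_j .
\end{equation}
The series converges uniformly over such $v$, so these vectors form a compact subset of $X$. In particular $P_mz\to z$ in $X$ for $z\in\ell^p$.

The function $V$ is increasing and superadditive on $[0,\infty)$, is comparable to $|x|^p$ on $[-1,1]$, and grows at least linearly. For $p\ge2$, moreover, $|V'|$ is comparable to $|x|^{p-1}$ on $[-1,1]$ and $\rho'<0$ on $(0,\infty)$. The function $\rho''=(V'^2-V'')\rho$ then decays exponentially and is non-positive on $[0,2\delta_0]$ for some $\delta_0\in(0,1]$. Put $\Gamma(x,h)=\frac12(V(x+h)+V(x-h))-V(x)$. For $|h|\le1$,
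\begin{equation}\label{e:Gamma}
\Gamma(x,h)\le
\begin{cases}
|h|^p,&p<2,\\
C|h|^p+Ch^2\big(|x|^{p-2}+|x|^{\bar p-2}\big),&p\ge2 .
\end{cases}
\end{equation}
The first bound follows from the concavity and subadditivity of $a\mapsto a^{p/2}$, and the second from Taylor's formula.

A real random variable is \emph{symmetric unimodal} if it has an even density that is non-increasing on $[0,\infty)$. The next lemma is a form of the inequalities of Anderson \cite{And} and Kanter \cite{Kan}. We give the proof because we need the factors $m_\ell$.

\begin{lemma}\label{l:comp}
Let $(\eta_\ell)$ and $(\eta'_\ell)$ be sequences of independent symmetric unimodal variables, and let $f_\ell\in X$. Assume that $S=\sum\eta_\ell f_\ell$ and $S'=\sum\eta'_\ell f_\ell$ converge almost surely.
\begin{itemize}
\item[i)] For $z\in X$, the function $\tau\mapsto\PP(\norm{S+\tau z}<\ep)$ is even and non-increasing on $[0,\infty)$.
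\item[ii)] If $m_\ell\ge1$ and $\PP(|\eta_\ell|\le x)\le m_\ell\PP(|\eta'_\ell|\le x)$ for all $\ell$ and $x$, then
$\PP(\norm S<\ep)\le\big(\prod_\ell m_\ell\big)\PP(\norm{S'}<\ep)$.
\item[iii)] If $g\ge0$ is non-decreasing, then $\EE[g(|\eta_\ell|);\norm S<\ep]\le\EE g(|\eta_\ell|)\,\PP(\norm S<\ep)$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that the sums have $n$ terms. If the $\eta_\ell$ are uniform on symmetric intervals, the function in i) is proportional to a marginal of the indicator of a symmetric convex set in $\R^{n+1}$. Marginals of log-concave functions are log-concave \cite{Pre}, so this function is even and log-concave, which gives i). Every symmetric unimodal law is a mixture of such uniform laws, so i) holds for all finite sums.

For ii), replace $\eta_\ell$ by $\eta'_\ell$ one index at a time. Let $f(x)$ be the conditional probability of the ball, given that the $\ell$-th variable equals $x$. By i), the superlevel sets of $f$ are symmetric intervals. Hence $\EE f(\eta_\ell)\le m_\ell\EE f(\eta'_\ell)$.

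For infinite sums, apply these inequalities to the partial sums with a radius $\ep'<\ep$. In the limit $n\to\infty$ they hold with the open ball of radius $\ep'$ on the smaller side and the closed one on the larger side. Now let $\ep'\uparrow\ep$.

Finally, by i) the conditional probability of the ball given $\eta_\ell$ is a non-increasing function of $|\eta_\ell|$. It is therefore non-positively correlated with $g(|\eta_\ell|)$, which is iii).
\end{proof}

\begin{proof}[Proof of lemma \ref{l:basic}]
By the Borel--Cantelli lemma, almost surely $|\xi_\ell|\le\ell^{\kappa/2}$ for large $\ell$. So $U$ converges by \eqref{e:box}. For $v\in E$ and large $m$, the independent events $\norm{P_mU-v}<\ep/2$ and $\norm{U-P_mU}<\ep/2$ have positive probability. Hence $\lambda$ has full support.

The laws of $P_mU$ are log-concave, and weak limits of log-concave measures are log-concave \cite[Theorem 2.2]{Bor}. Thus $\ep\mapsto\log\lambda(B_\ep(z))$ is finite and concave, and so continuous. Joint continuity follows from the triangle inequality.

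Let $b=-\log\EE e^{-|\xi|}>0$. By \eqref{e:X1} and Markov's inequality,
\[
\lambda(B_\ep(0))\le\exp\big(C2^{(1+\kappa)j}\ep-b2^j\big).
\]
The largest $j$ with $C2^{\kappa j}\ep\le b/2$ gives $\varphi(\ep)\ge cN$. In the other direction, put $b_j=2^{2\kappa(j-J)}$ for $j\le J$ and $b_j=2^{\kappa(j-J)/2}$ for $j>J$. If $|\xi_\ell|\le b_j$ on every $\Lambda_j$, then $\norm U\le C2^{-\kappa J}$. The negative logarithm of the probability of this event is at most
\[
C\sum_{j\le J}2^j(1+J-j)+C\sum_{j>J}2^je^{-cb_j}\le C2^J .
\]
Hence $\varphi(\ep)\le CN$. We can therefore fix $K>1$ with $\varphi(K\ep)\le\varphi(\ep)/2$ for small $\ep$. Convexity of $\varphi$ gives
\[
\frac{\tau}{K-1}\big(\varphi(\ep)-\varphi(K\ep)\big)\le\varphi((1-\tau)\ep)-\varphi(\ep)\le2\tau\varphi(\ep/2),
\]
and \eqref{e:phi} follows.
\end{proof}

\begin{proof}[Proof of proposition \ref{p:ratio}]
Lemma \ref{l:comp} i) gives $r_\ep\le1$. For $v\in E$, a change of finitely many variables yields
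\begin{equation}\label{e:shift}
\lambda(B_\ep(z+v))=\int_{B_\ep(z)}\exp\Big(-\sum_\ell\big(V(u_\ell+v_\ell)-V(u_\ell)\big)\Big)\lambda(du).
\end{equation}

i) The integrand is continuous by \eqref{e:X1}, and the claim follows.

ii) Fix $m$ and apply \eqref{e:shift} with centre $z^n-P_mz^n$ and shift $P_mz^n$. On the ball, the first $m$ coordinates are $O(\ep_n)$. Since $r_\ep\le1$, we get $\limsup_n r_{\ep_n}(z^n)\le e^{-I_0(P_mz)}$. Let $m\to\infty$.

iii) We adapt the device, used in \cite{DLSV,ABDH}, of applying Anderson's inequality to a flattened density. Let
\[
W_\ell(x)=\tfrac12\big(V(x)-V(\ell^{\kappa/2})\big)_+,\qquad W(u)=\sum_\ell W_\ell(u_\ell).
\]
As $\EE e^{W_\ell(\xi)}\le1+C\exp(-c\ell^{\kappa/2})$, the number $M=\int e^Wd\lambda$ is finite. Under $M^{-1}e^W\lambda$ the coordinates are independent symmetric unimodal variables $\eta_\ell$. They satisfy $\PP(|\eta_\ell|\le x)\le\PP(|\xi|\le x)$, because $W_\ell$ is non-decreasing in $|x|$. By lemma \ref{l:comp} i) and ii),
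\[
\int_{B_\ep(z)}e^Wd\lambda\le M\lambda(B_\ep(0)),\qquad\text{so that}\qquad r_\ep(z)\le M\exp\Big(-\inf_{B_\ep(z)}W\Big).
\]
Hence there are $w^n\in B_{\ep_n}(z^n)$ with $\sup_nW(w^n)<\infty$. Superadditivity of $V$ gives $|w^n_\ell|\le\ell^{\kappa/2}+C$. By \eqref{e:box} the $w^n$ lie in a compact set, which proves iii).

iv) For $z\in\ell^p$ put $\Delta(z)=e^{I_0(z)}\liminf_{\ep\to0}r_\ep(z)$. By ii), $\Delta(z)\le1$, with equality if and only if $z\in F$. By i), $\Delta(z+v)=\Delta(z)$ for $v\in E$. Therefore
\begin{equation}\label{e:Delta}
\Delta(z)=\lim_{m\to\infty}\liminf_{\ep\to0}r_\ep(z-P_mz).
\end{equation}
We use the symmetrization argument familiar from Gaussian and $p$-exponential measures \cite{ADH,AKLS2}. Let $h\in E$ with $|h_\ell|\le1$. Apply Jensen's inequality to \eqref{e:shift} and use the symmetry of $\lambda$ and of $B_\ep(0)$. Together with \eqref{e:Gamma} and lemma \ref{l:comp} iii), this gives
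\[
-\log r_\ep(h)\le\sum_\ell\EE\big[\Gamma(\xi_\ell,h_\ell)\,\big|\,\norm U<\ep\big]\le C\sum_\ell\big(|h_\ell|^p+h_\ell^2\big).
\]
By continuity of $r_\ep$, the bound extends to all $h\in\ell^p\cap\ell^2$ with $|h_\ell|\le1$. Now take $h=z-P_mz$ and use \eqref{e:Delta}.
\end{proof}

The following estimate produces the quadratic cost of a shift in an arbitrary norm.

\begin{lemma}\label{l:key}
Let $p>2$. There are $c,\delta_1>0$ and $K\ge2$ with the following property. Let $\ep$ be small, $N=\ep^{-1/\kappa}$ and $0<\delta\le\delta_1$. Suppose that $0\le h_\ell\le\delta_0$ for all $\ell$, and that $h_\ell\ge\delta$ for $N/K\le\ell\le KN$. Then
\[
\EE\, r_\ep\Big(\sum_\ell\sigma_\ell h_\ell e_\ell\Big)\le e^{-c\delta^2N}.
\]
\end{lemma}

\begin{proof}
Put $\eta_\ell=\xi_\ell-\sigma_\ell h_\ell$ and $S=\sum\eta_\ell e_\ell$. The left side equals $\PP(\norm S<\ep)/\lambda(B_\ep(0))$. Each $\eta_\ell$ is symmetric unimodal. Indeed, its density $\frac12(\rho(x+h_\ell)+\rho(x-h_\ell))$ clearly decreases for $x\ge h_\ell$. For $0\le x<h_\ell$ its derivative is $\frac12(\rho'(h_\ell+x)-\rho'(h_\ell-x))$, which is non-positive by the choice of $\delta_0$.

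We compare $S$ with a series close to $(1+\tau)U$. The numbers $K$ and $\tau\in(0,1]$ are fixed below. Let
\[
\eta'_\ell=\xi_\ell+\tau\sign(\xi_\ell)(|\xi_\ell|-a_\ell)_+,\qquad
a_\ell=\begin{cases}0,&\ell<N/K,\\ K^{-2\kappa},&N/K\le\ell\le KN,\\ (\ell/N)^{\kappa/2},&\ell>KN,\end{cases}
\]
and $S'=\sum\eta'_\ell e_\ell$. The density of $\eta_\ell'$ is $\rho(x)$ for $|x|\le a_\ell$, and $(1+\tau)^{-1}\rho(a_\ell+(|x|-a_\ell)/(1+\tau))$ otherwise. So $\eta'_\ell$ is symmetric unimodal. Since $|(1+\tau)\xi_\ell-\eta'_\ell|\le\tau a_\ell$, \eqref{e:box} gives
\begin{equation}\label{e:close}
\norm{(1+\tau)U-S'}\le C\tau\big(K^{-2\kappa}(N/K)^{-\kappa}+N^{-\kappa/2}(KN)^{-\kappa/2}\big)\le C_0K^{-\kappa/2}\tau\ep,
\end{equation}
where $C_0$ does not depend on $K$.

Let $H(x)=\PP(|\xi|\le x)$. For all $x\ge0$ we have $\PP(|\eta_\ell|\le x)\le H(x)$ and $\PP(|\eta'_\ell|\le x)\ge H(x/(1+\tau))$. For $x\le a_\ell$ we have $\PP(|\eta'_\ell|\le x)=H(x)$. Moreover
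\begin{equation}\label{e:H}
H(x)-H\big(x/(1+\tau)\big)\le2\tau x\rho(x/2)\le C_1\tau .
\end{equation}
Put $\omega(b)=\sup_{x\ge b}2x\rho(x/2)/H(1/2)$. This function decays exponentially, and
\begin{equation}\label{e:H2}
H(x)\le(1+\tau\omega(b))\,H\big(x/(1+\tau)\big)\qquad\text{for }x\ge b\ge1 .
\end{equation}
We now find factors $m_\ell$ for lemma \ref{l:comp} ii).

For $\ell<N/K$, the concavity of $H$ allows $m_\ell=1+\tau$. For $\ell>KN$, \eqref{e:H2} allows $m_\ell=1+\tau\omega(a_\ell)$.

In the middle range we claim that $m_\ell=1+\tau\omega(K)$ is allowed. Write $a=K^{-2\kappa}$. Only $a\le x\le K$ remains to be checked. Let $b_K>0$ be the minimum of $|\rho'|$ on $[a/2,K+1]$. If $\delta\le a/2$, then, since $H''=2\rho'$,
\[
\PP(|\eta_\ell|\le x)\le\PP(|\xi+\delta|\le x)=\tfrac12\big(H(x+\delta)+H(x-\delta)\big)\le H(x)-b_K\delta^2 .
\]
Choose $\tau=b_K\delta^2/C_1$, and take $\delta_1\le a/2$ so small that $\tau\le1$. By \eqref{e:H} the right side is at most $H(x/(1+\tau))$, which proves the claim.

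Summing over the three ranges, we obtain for $N\ge1$
\[
\sum_\ell\log m_\ell\le\tau N\chi(K),\qquad \chi(K)=\frac1K+K\omega(K)+\int_{K-1}^\infty\omega(x^{\kappa/2})\,dx .
\]
Fix $K$ so large that $\chi(K)\le c_1/8$ and $C_0K^{-\kappa/2}\le1/2$. By \eqref{e:close}, $\norm{S'}<\ep$ implies $\norm U<\ep(1+\tau/2)/(1+\tau)\le(1-\tau/4)\ep$. Lemma \ref{l:comp} ii) and \eqref{e:phi} now give
\[
\PP(\norm S<\ep)\le e^{c_1\tau N/8}\lambda\big(B_{(1-\tau/4)\ep}(0)\big)\le e^{-c_1\tau N/8}\lambda(B_\ep(0)).
\]
Since $\tau$ is a fixed multiple of $\delta^2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:signs}]
Fix $0<a\le\delta_0$ and $m$. For small $\ep$, lemma \ref{l:key} applies to $a(h^\sigma-P_mh^\sigma)$ with $\delta=a(KN)^{-\theta}$. By Fatou's lemma and \eqref{e:Delta},
\[
\EE\,\Delta(ah^\sigma)\le\lim_{N\to\infty}\exp\big(-ca^2K^{-2\theta}N^{1-2\theta}\big).
\]
The right side is less than $1$, and it vanishes if $\theta<1/2$. The variable $\Delta(ah^\sigma)$ is measurable, by the continuity of $r_\ep(z)$, and is unaffected by changing finitely many signs. By Kolmogorov's zero--one law it is almost surely constant. This proves the assertions simultaneously for $a=\delta_0/n$, $n\ge1$. They follow for all $a\ne0$, because $\Delta(ah^\sigma)$ is even and non-increasing in $|a|$ by \eqref{e:Delta} and lemma \ref{l:comp} i).
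\end{proof}

\begin{proof}[Proof of theorem \ref{t:seq}]
Let $w_\ell=\ell^{-\kappa q-1}$ and $L_z(\beta)=\EE\exp(-\beta\norm{U-z}^q)$ for $\beta>0$. Define
\[
A_\tau(x)=\EE e^{-\tau|\xi-x|^q},\qquad g(\tau,x)=-\log\frac{A_\tau(x)}{A_\tau(0)},\qquad
f_\beta(v)=\frac{\beta e^{-\beta v}\lambda(B_{v^{1/q}}(0))}{L_0(\beta)} .
\]
Then $f_\beta$ is a probability density on $(0,\infty)$. Independence and Fubini's theorem give
\begin{equation}\label{e:lap}
\exp\Big(-\sum_\ell g(\beta w_\ell,z_\ell)\Big)=\frac{L_z(\beta)}{L_0(\beta)}=\int_0^\infty r_{v^{1/q}}(z)f_\beta(v)\,dv .
\end{equation}
For fixed $v_0>0$, the mass $\int_0^{v_0}f_\beta$ is continuous in $\beta$ and tends to $0$ as $\beta\to0$. It tends to $1$ as $\beta\to\infty$, since $\int_{v_0}^\infty f_\beta\le e^{-\beta v_0}/L_0(\beta)$ and $L_0(\beta)\ge ce^{-\beta v_0/2}$.

\emph{One-dimensional estimates.} We have $g\ge0$ by Anderson's inequality, and $g(\tau,x)\to V(x)$ as $\tau\to\infty$ because $\rho$ is bounded and continuous. We claim that for $|x|\le1$
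\begin{align}
g(\tau,x)&\ge cx^2&&\text{if }1\le\tau\le2^{\kappa q+1},\label{e:g1}\\
g(\tau,x)&\le C|x|^p+Cx^2\min\big(\tau,\tau^{-(p-2)/q}\big)&&\text{for all }\tau>0.\label{e:g2}
\end{align}
For \eqref{e:g1}, note that
\[
g(\tau,x)\ge A_\tau(0)-A_\tau(x)=\int_0^\infty\big(\PP(|\xi|\le a)-\PP(|\xi-x|\le a)\big)\,\tau qa^{q-1}e^{-\tau a^q}da .
\]
The difference of probabilities is non-negative, and for $2\le a\le3$ it is at least $x^2\min_{[1,4]}|\rho'|$.

For \eqref{e:g2} with $\tau\le1$, we have $A_\tau(x)\ge A_1(1)>0$ and
\[
A_\tau(0)-A_\tau(x)=\int_\R\big(1-e^{-\tau|a|^q}\big)\Big(\frac{\rho(a+x)+\rho(a-x)}2-\rho(a)\Big)da\le C\tau x^2,
\]
by the exponential decay of $\rho''$. For $\tau\ge1$, let $Y$ have density proportional to $e^{-\tau|a|^q}\rho(a)$. The normalizing integral is at least $c\tau^{-1/q}$, so $\EE|Y|^b\le C_b\tau^{-b/q}$ for $b>0$. Jensen's inequality and symmetry give $g(\tau,x)\le\EE\Gamma(Y,x)$, and \eqref{e:Gamma} completes the proof of \eqref{e:g2}.

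\emph{Necessity.} Let $z\in F$. By \eqref{e:lap}, $\sum_\ell g(\beta w_\ell,z_\ell)\to I_0(z)$ as $\beta\to\infty$. Take $\beta=2^{(j+1)(\kappa q+1)}$, so that \eqref{e:g1} applies on $\Lambda_j$ for large $j$. Keeping only the terms with $\ell\le m$ or $\ell\in\Lambda_j$, we get
\[
I_0(P_mz)+c\limsup_{j\to\infty}\sum_{\ell\in\Lambda_j}z_\ell^2\le I_0(z).
\]
Letting $m\to\infty$ shows that the block sums tend to zero.

\emph{Sufficiency.} Let $z\in\ell^p$ have block sums tending to zero. Fix $0<\gamma<1/3$ and put $h=z-P_mz$. The weights $w_\ell$ vary by a bounded factor within a block and decrease geometrically from block to block. Hence, for large $m$ and all $\beta>0$, \eqref{e:g2} gives
\[
\sum_\ell g(\beta w_\ell,h_\ell)\le C\sum_\ell|h_\ell|^p+C\sup_j\sum_{\ell\in\Lambda_j}h_\ell^2\le\gamma^2 .
\]
Write $R(v)=r_{v^{1/q}}(h)\le1$. By \eqref{e:lap}, $\int(1-R)f_\beta\le\gamma^2$ for every $\beta$. We turn this average bound into a pointwise one by log-concavity.

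Given $\ep>0$, choose $\beta$ so that $v_0=\ep^q$ is the median of $f=f_\beta$. On each side of $v_0$ take the adjacent closed interval of $f$-mass $\gamma$. These intervals contain points $v_-\le v_0\le v_+$ with $R(v_\pm)\ge1-\gamma$. Both $f$ and $Rf$ are log-concave, because $\log\lambda(B_\ep(\cdot))$ is concave and non-decreasing in $\ep$, and $v^{1/q}$ is concave. By \cite{Pre}, the distribution function $Q$ of $f$ and the function $1-Q$ are log-concave too. So $f/Q$ is non-increasing and $f/(1-Q)$ is non-decreasing, which gives $f(v_\pm)\ge(1-2\gamma)f(v_0)$. Therefore
\[
R(v_0)f(v_0)\ge\min_\pm R(v_\pm)f(v_\pm)\ge(1-\gamma)(1-2\gamma)f(v_0).
\]
Thus $r_\ep(h)\ge1-3\gamma$ for all $\ep$, and \eqref{e:Delta} yields $z\in F$.
\end{proof}

\subsection{Proofs of results in section \ref{s:main}}

\begin{proof}[Proof of proposition \ref{p:ident}]
We follow the scheme of almost maximal balls from \cite{DLSV,KW,Lam}. Put $m_\ep(z)=Z\mu^y(B_\ep(z))/\lambda(B_\ep(0))$. Since $\Phi\ge0$, we have $m_\ep\le r_\ep\le1$. Since $\Phi$ is continuous,
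\begin{equation}\label{e:m}
m_{\ep_n}(z^n)=\big(e^{-\Phi(z)}+o(1)\big)\,r_{\ep_n}(z^n)\qquad\text{if }\ep_n\to0,\ z^n\to z .
\end{equation}
In particular $m_\ep(v)\to e^{-I(v)}$ for $v\in E$. Truncation shows that $\inf_EI=\inf_XI=:I_*$. Hence $\liminf_\ep\sup_Xm_\ep\ge e^{-I_*}$.

Choose $\ep_n\to0$ and $z^n$ with $m_{\ep_n}(z^n)\to\limsup_\ep\sup_Xm_\ep>0$. By proposition \ref{p:ratio} iii) we may assume that $z^n\to z$. By part ii) of that proposition and \eqref{e:m}, the limit is at most $e^{-I(z)}$. It follows that $z\in\mathcal M$ and that $\sup_Xm_\ep\to e^{-I_*}$.

A point $z$ is therefore a strong mode if and only if $m_\ep(z)\to e^{-I_*}$. As $\limsup_\ep m_\ep(z)\le e^{-I(z)}$, this is equivalent to $z\in\mathcal M\cap F$. If $z$ is a global weak mode, then $\liminf_\ep m_\ep(z)\ge e^{-I(v)}$ for all $v\in E$, so $z$ is a strong mode.

By proposition \ref{p:ratio} i), $z$ is an $E$-weak mode if and only if
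\begin{equation}\label{e:weak}
\sum_\ell\big(V(z_\ell)-V(z_\ell+v_\ell)\big)\le\Phi(z+v)-\Phi(z)\qquad\text{for all }v\in E .
\end{equation}
Minimizers satisfy this. Conversely, assume \eqref{e:weak} and take $v=-\sum_{\ell\le m}\sign(z_\ell)\min(|z_\ell|,\delta)e_\ell$. Then $\norm v\le C\delta$ uniformly in $m$. For small $\delta$, superadditivity gives $\sum_\ell V(\min(|z_\ell|,\delta))\le1$, so $z\in\ell^p$. Finally, for $u\in\ell^p$ take $v=P_m(u-z)$ and let $m\to\infty$. This gives $I(z)\le I(u)$.
\end{proof}

For a sequence $h$, put
\[
[h]=\sum_j2^{(1+\kappa)j}\max_{\ell\in\Lambda_j}|h_\ell|^{p-1}.
\]

\begin{lemma}\label{l:lin}
Let $p>2$ and $h\in\ell^p\setminus F$ with $|h_\ell|\le1/2$. Assume that $\sum_\ell|h_\ell|^{p-1}|u_\ell|\le C\norm u$ on $X$, which by \eqref{e:X1} is true if $[h]<\infty$. Then the identification fails completely for $\G(u)=\sum_\ell V'(h_\ell)u_\ell$, $y=\G(h)+1$ and $\Sigma=1$.
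\end{lemma}

\begin{proof}
The functional $\G$ is bounded, and
\[
I(u)-I(h)=\tfrac12\G(u-h)^2+\sum_\ell\big(V(u_\ell)-V(h_\ell)-V'(h_\ell)(u_\ell-h_\ell)\big).
\]
This is positive for $u\ne h$, since $V$ is convex, and strictly so on $[-1,1]$. Thus $\mathcal M=\{h\}$, and proposition \ref{p:ident} applies.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:main}]
i) By propositions \ref{p:ident} and \ref{p:ratio} iv), it suffices to show that every $z\in\mathcal M$ lies in $\ell^2$. We may assume $p>2$. For small $\norm v$, minimality and the H\"older continuity of $\Phi$ near $z$ give
\begin{equation}\label{e:min}
I_0(z)-I_0(z-v)\le C\norm v^\alpha .
\end{equation}
Let $\delta_{j,k}$ be the $k$-th largest of the numbers $|z_\ell|$, $\ell\in\Lambda_j$, where $1\le k\le2^j$. Let $v_\ell=\delta_{j,k}\sign(z_\ell)$ at the positions of the $k$ largest, and $v_\ell=0$ elsewhere. For large $j$, superadditivity, \eqref{e:min} and \eqref{e:X2} give
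\[
ck\,\delta_{j,k}^p\le kV(\delta_{j,k})\le C\big(2^{-\kappa j}\delta_{j,k}\big)^\alpha,\qquad\text{so}\qquad
\delta_{j,k}^2\le C\big(2^{-\kappa\alpha j}k^{-1}\big)^{2/(p-\alpha)} .
\]
The hypothesis $p<p_\alpha$ says that $b=2(1+\kappa\alpha)/(p-\alpha)>1$. Choose $0<\gamma<\min(b-1,2\kappa\alpha/(p-\alpha))$. Since $k\le2^j$, we get $\delta_{j,k}^2\le C2^{-\gamma j}k^{-(b-\gamma)}$. This is summable over $j$ and $k$.

ii) As $p>3+2\kappa$, we can choose $\theta$ with $(1+\kappa)/(p-1)<\theta<1/2$. Then $\theta>1/p$ and $[h^\sigma]<\infty$. Fix signs for which the conclusion of theorem \ref{t:signs} holds, and apply lemma \ref{l:lin} to $h=\frac12h^\sigma$.

If $V(x)=|x|^p$ and $y\ne0$, let $a\ne0$ solve $|a|^{p-1}\sign(a)+a\G(h)=y$. Then $V'(ah_\ell)=(y-\G(ah))V'(h_\ell)$. The identity in the proof of lemma \ref{l:lin} therefore holds with $ah$ in place of $h$, for the same $\G$. So the unique minimizer is $ah$, which is not in $F$.

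iii) Take $\theta=1/2$ and signs for which $h=\frac12h^\sigma\notin F$. We claim that, for some $L$,
\begin{equation}\label{e:vsc}
I_0(h)-I_0(u)\le L\norm{u-h}^\alpha\qquad\text{for all }u\in X.
\end{equation}
This is a variational source condition, and we verify it by the frequency splitting used for such conditions in regularization theory, as in \cite{WSH}. Put $\nu=\kappa+1/2$. The hypothesis $p\ge p_\alpha$ gives $p/2-1\ge\alpha\nu$ and $1+\kappa-(p-1)/2\le(1-\alpha)\nu$. By convexity, \eqref{e:X1} and $\alpha<1$, for every $J\ge0$,
\[
I_0(h)-I_0(u)\le\sum_{\ell<2^J}|V'(h_\ell)|\,|u_\ell-h_\ell|+\sum_{\ell\ge2^J}V(h_\ell)
\le C2^{(1-\alpha)\nu J}\norm{u-h}+C2^{-\alpha\nu J}.
\]
If $0<\norm{u-h}\le1$, choose $J$ with $2^{-\nu(J+1)}<\norm{u-h}\le2^{-\nu J}$ to obtain \eqref{e:vsc}. In the other cases \eqref{e:vsc} holds as soon as $L\ge I_0(h)$.

Let $\G(u)=1+(L+1)\norm{u-h}^\alpha$. With $y=0$ and $\Sigma=1$ we have $\Phi(u)-\Phi(h)\ge(L+1)\norm{u-h}^\alpha$. Hence $\mathcal M=\{h\}$, and proposition \ref{p:ident} completes the proof.
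\end{proof}

The renorming in theorem \ref{t:crit} is built by repeating the following step.

\begin{lemma}\label{l:step}
Let $p=3+2\kappa$, $\gamma>0$ and $m\ge1$. There are $\ep\in(0,\gamma)$, $v\in E$ and $a\in X^*$ with $P_mv=0$, $[v]\le\gamma$ and $\norm a_{X^*}\le\gamma$, such that the ratio $r'_\ep$ of the norm $\norm u'=\norm u+|a(u)|$ satisfies
\[
r'_\ep(z+v)\le\gamma\qquad\text{for all }z\in\operatorname{span}(e_1,\dots,e_m).
\]
\end{lemma}

\begin{proof}
We choose a large number $T$, then a large integer $n$, and finally let $J\to\infty$. Constants do not depend on $T,n,J$ unless indicated. Let $\Lambda=\Lambda_J\cup\dots\cup\Lambda_{J+n-1}$ and $b_\ell=(T/n)^{1/2}2^{-j/2}$ for $\ell\in\Lambda_j\subset\Lambda$. Then $\sum_\Lambda b_\ell^2=T$, and $b_\ell\le\delta_0$ for large $J$. Fix $\vartheta$ with $(\kappa+1/2)/(\kappa+1)<\vartheta<1$, and set
\[
N=2^{\vartheta J},\quad\ep=N^{-\kappa},\quad v=\sum_{\ell\in\Lambda}\sigma_\ell b_\ell e_\ell,\quad Y(u)=\sum_{\ell\in\Lambda}\sigma_\ell b_\ell u_\ell,\quad a=\frac\ep NY .
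\]
Since $(p-1)/2=1+\kappa$, we have $[v]=T^{1+\kappa}n^{-\kappa}$, which is at most $\gamma$ for large $n$. By \eqref{e:X1}, $\norm a_{X^*}\le C_{T,n}2^{(\kappa+1/2)J}N^{-1-\kappa}\to0$. Write $B'_\ep$ for the balls of the new norm, which depend on $\sigma$, and put $\lambda_\ep=\lambda(B_\ep(0))$.

\emph{The centred ball.} Let $R=(8T\,\EE\xi^2)^{1/2}$ and $B=B_{(1-R/N)\ep}(0)$. Then $B\cap\{|Y|\le R\}\subset B'_\ep(0)$. By lemma \ref{l:comp} iii),
\[
\EE\,\lambda\big(B\cap\{|Y|>R\}\big)\le R^{-2}\sum_{\ell\in\Lambda}b_\ell^2\int_Bu_\ell^2\,\lambda(du)\le\lambda(B)/8 .
\]
By Markov's inequality and \eqref{e:phi}, with probability at least $3/4$ over $\sigma$,
\begin{equation}\label{e:den}
\lambda(B'_\ep(0))\ge\tfrac12\lambda(B)\ge\tfrac12e^{-c_2R}\lambda_\ep .
\end{equation}

\emph{The shifted ball.} Let $\eta=U-v$. As in lemma \ref{l:key}, its coordinates are independent and symmetric unimodal. We have
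\[
\EE\,\lambda(B'_\ep(v))=\PP\big(\norm\eta+(\ep/N)|Y(\eta)|<\ep\big).
\]
Put $c_3=\frac12\PP(|\xi|\ge2)$ and $c_4=2\EE(|\xi|+1)^2$. Let $\Omega_1$ be the event that, for every block $\Lambda_j\subset\Lambda$,
\[
\#\{\ell\in\Lambda_j:|\eta_\ell|\ge1\}\ge c_32^j\qquad\text{and}\qquad\sum_{\ell\in\Lambda_j}\min(\eta_\ell^2,J^4)\le c_42^j .
\]
Let $\Omega_2$ be the event $\max_\Lambda|\eta_\ell|\le J^2$. Hoeffding's inequality gives $\PP(\Omega_1^c)\le2n\exp(-c2^J/J^8)$, which is $o(\lambda_\ep)$ by \eqref{e:phi}. By lemma \ref{l:comp} iii) and $\PP(\norm\eta<\ep)\le\lambda_\ep$,
\[
\PP\big(\Omega_2^c,\ \norm\eta<\ep\big)\le2^{J+n}\,\PP(|\xi|>J^2-1)\,\lambda_\ep=o(\lambda_\ep).
\]

Given $\eta$, the signs $\sigma_\ell$, $\ell\in\Lambda$, are independent, and $\PP(\sigma_\ell=\pm1\,|\,\eta)$ is proportional to $\rho(\eta_\ell\pm b_\ell)$. Hence
\[
\EE[\sigma_\ell\eta_\ell\,|\,\eta]=-|\eta_\ell|\tanh\frac{V(|\eta_\ell|+b_\ell)-V(|\eta_\ell|-b_\ell)}2\le-cb_\ell\mathbf 1_{\{|\eta_\ell|\ge1\}} .
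\]
Here we used that the numerator is non-negative, and at least $V'(1)b_\ell$ when $|\eta_\ell|\ge1$. On $\Omega_1\cap\Omega_2$ we thus have $\EE[Y(\eta)|\eta]\le-2c_5T$ for some $c_5>0$, and $\sum_\Lambda b_\ell^2\eta_\ell^2\le c_4T$. On this event, Hoeffding's inequality gives $\PP(Y(\eta)>-c_5T\,|\,\eta)\le e^{-cT}$.

On the other hand, if $Y(\eta)\le-c_5T$ and $\norm\eta'<\ep$, then $\norm\eta<(1-c_5T/N)\ep$. By lemma \ref{l:comp} i) and \eqref{e:phi}, the last event has probability at most $e^{-c_1c_5T}\lambda_\ep$. Adding the four contributions, we find $\EE\lambda(B'_\ep(v))\le3e^{-cT}\lambda_\ep$ for large $J$. So, with probability at least $1/2$,
\begin{equation}\label{e:num}
\lambda(B'_\ep(v))\le6e^{-cT}\lambda_\ep .
\end{equation}

Choose signs satisfying both \eqref{e:den} and \eqref{e:num}. Then $r'_\ep(v)\le12\exp(C\sqrt T-cT)$, which is at most $\gamma/2$ if $T$ was chosen large. Finally, for $2^J>m$ the first $m$ coordinates are $O(\ep)$ on $B'_\ep(v)$. Since $V\ge0$, formula \eqref{e:shift} gives $r'_\ep(z+v)\le2r'_\ep(v)$ for large $J$, uniformly in $z\in\operatorname{span}(e_1,\dots,e_m)$.
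\end{proof}

\begin{proof}[Proof of theorem \ref{t:crit}]
i) Let $q>1$ and $z\in\mathcal M$. For $v\in E$, apply \eqref{e:min} with $\alpha=1$ to $\tau v$, and let $\tau\downarrow0$. This gives $\sum_\ell V'(z_\ell)v_\ell\le C\norm v$. By duality, $(w_\ell^{-1/q}V'(z_\ell))\in\ell^{q'}$, where $w_\ell=\ell^{-\kappa q-1}$ and $q'=q/(q-1)<\infty$. The $\ell^{q'}$ norms $b_j$ of the blocks of this sequence tend to zero. By H\"older's inequality, $\sum_{\Lambda_j}|z_\ell|^{p-1}\le Cb_j2^{-\kappa j}$ for large $j$. A second application, with $p-3=2\kappa$, gives
\[
\sum_{\ell\in\Lambda_j}z_\ell^2\le2^{j(p-3)/(p-1)}\big(Cb_j2^{-\kappa j}\big)^{2/(p-1)}=(Cb_j)^{2/(p-1)}\to0 .
\]
So $z\in F$ by theorem \ref{t:seq}, and the identification holds.

If $q=1$, take $\theta=1/2$ and $h=\frac12h^\sigma\notin F$. Then $\sum_\ell|h_\ell|^{p-1}|u_\ell|\le\sum_\ell\ell^{-1-\kappa}|u_\ell|=\norm u$, and lemma \ref{l:lin} applies.

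ii) Start with $\norm\cdot_0=\norm\cdot$ and $h^0=0$. At stage $k\ge1$, apply lemma \ref{l:step} to the norm $\norm\cdot_{k-1}$, with a number $\gamma_k\le2^{-k}$ and with $m$ beyond the support of $h^{k-1}$. We obtain $\ep_k$, $v^k$ and $a_k$. Put
\[
h^k=h^{k-1}+v^k,\qquad\norm u_k=\norm u_{k-1}+|a_k(u)| .
\]
In the norm $\norm\cdot_k$, the ratio at centre $h^k$ and radius $\ep_k$ is at most $\gamma_k$. By the continuity in lemma \ref{l:basic} and inclusion of balls, there is $\tau_k>0$ such that
\begin{equation}\label{e:stable}
\norm\cdot_k\le\norm\cdot'\le(1+\tau_k)\norm\cdot_k\quad\text{and}\quad\norm{h-h^k}\le\tau_k\qquad\Longrightarrow\qquad r'_{\ep_k}(h)\le2\gamma_k .
\end{equation}

Let $\norm\cdot'=\lim_k\norm\cdot_k$ and $h=\sum_kv^k$. Then
\[
\norm\cdot_k\le\norm\cdot'\le\prod_{i>k}(1+\gamma_i)\,\norm\cdot_k,\qquad [h-h^k]\le\sum_{i>k}\gamma_i .
\]
Every sequence $u$ satisfies $|u_\ell|\le[u]^{1/(p-1)}2^{-j/2}$ on $\Lambda_j$. So $[u]<\infty$ implies $u\in\ell^p$ and $\norm u\le C[u]^{1/(p-1)}$. We can therefore choose each $\gamma_i$ so small, in terms of $\gamma$ and $\tau_1,\dots,\tau_{i-1}$, that the hypotheses of \eqref{e:stable} hold for all $k$, that $\norm\cdot'\le(1+\gamma)\norm\cdot$, and that $|h_\ell|\le1/2$.

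Then $\liminf_{\ep\to0}r'_\ep(h)=0$, so $h$ does not belong to the set $F$ of the new norm. Since $[h]<\infty$, lemma \ref{l:lin} applies in $(X,\norm\cdot')$ and completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABDH} S. Agapiou, M. Burger, M. Dashti and T. Helin. Sparsity-promoting and edge-preserving maximum a posteriori estimators in non-parametric Bayesian inverse problems. \emph{Inverse Problems} 34 (2018), 045002.
\bibitem{ADH} S. Agapiou, M. Dashti and T. Helin. Rates of contraction of posterior distributions based on $p$-exponential priors. \emph{Bernoulli} 27 (2021), 1616--1642.
\bibitem{And} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.
\bibitem{Aur} F. Aurzada. On the lower tail probabilities of some random sequences in $l_p$. \emph{J. Theoret. Probab.} 20 (2007), 843--858.
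\bibitem{AKLS1} B. Ayanbayev, I. Klebanov, H. C. Lie and T. J. Sullivan. $\Gamma$-convergence of Onsager--Machlup functionals. Part I. \emph{Inverse Problems} 38 (2022), 025005.
\bibitem{AKLS2} B. Ayanbayev, I. Klebanov, H. C. Lie and T. J. Sullivan. $\Gamma$-convergence of Onsager--Machlup functionals. Part II. \emph{Inverse Problems} 38 (2022), 025006.
\bibitem{Bor} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12 (1974), 239--252.
\bibitem{CHKP} C. Clason, T. Helin, R. Kretschmann and P. Piiroinen. Generalized modes in Bayesian inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.} 7 (2019), 652--684.
\bibitem{DHS} M. Dashti, S. Harris and A. M. Stuart. Besov priors for Bayesian inverse problems. \emph{Inverse Probl. Imaging} 6 (2012), 183--200.
\bibitem{DLSV} M. Dashti, K. J. H. Law, A. M. Stuart and J. Voss. MAP estimators and their consistency in Bayesian nonparametric inverse problems. \emph{Inverse Problems} 29 (2013), 095017.
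\bibitem{HB} T. Helin and M. Burger. Maximum a posteriori probability estimates in infinite-dimensional Bayesian inverse problems. \emph{Inverse Problems} 31 (2015), 085009.
\bibitem{Kan} M. Kanter. Unimodality and dominance for symmetric random vectors. \emph{Trans. Amer. Math. Soc.} 229 (1977), 65--85.
\bibitem{KLS} I. Klebanov, H. Lambley and T. J. Sullivan. Classification of small-ball modes and maximum a posteriori estimators in metric spaces. arXiv:2306.16278.
\bibitem{KW} I. Klebanov and P. Wacker. Maximum a posteriori estimators in $\ell^p$ are well-defined for diagonal Gaussian priors. \emph{Inverse Problems} 39 (2023). arXiv:2207.00640.
\bibitem{Kre} R. Kretschmann. Are minimizers of the Onsager--Machlup functional strong posterior modes? \emph{SIAM/ASA J. Uncertain. Quantif.} 11 (2023). arXiv:2212.04275.
\bibitem{Lam} H. Lambley. Strong maximum a posteriori estimation in Banach spaces with Gaussian priors. \emph{Inverse Problems} 39 (2023). arXiv:2304.13622.
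\bibitem{LST} H. Lambley, T. J. Sullivan and S. Taylor. On the Onsager--Machlup functional of the infinite-dimensional angular central Gaussian distribution and related measures. arXiv:2611.04781.
\bibitem{LSS} M. Lassas, E. Saksman and S. Siltanen. Discretization-invariant Bayesian inversion and Besov space priors. \emph{Inverse Probl. Imaging} 3 (2009), 87--122.
\bibitem{LS} H. C. Lie and T. J. Sullivan. Equivalence of weak and strong modes of measures on topological vector spaces. \emph{Inverse Problems} 34 (2018). arXiv:1708.02516.
\bibitem{Pre} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.
\bibitem{She} L. A. Shepp. Distinguishing a sequence of random variables from a translate of itself. \emph{Ann. Math. Statist.} 36 (1965), 1107--1112.
\bibitem{WSH} F. Weidling, B. Sprung and T. Hohage. Optimal convergence rates for Tikhonov regularization in Besov spaces. \emph{SIAM J. Numer. Anal.} 58 (2020), 21--47.
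\end{thebibliography}

\end{document}
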